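\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wmin}{w_{\min}}

\begin{document}

\title{The minimal width of neural networks \\ and the Borsuk--Ulam theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chu and Weinkove proved that if $\RP^{n-1}$ immerses in $\R^n$, then neural networks with a continuous monotone activation need width at least $n+\min\{n,m\}$ to approximate all continuous maps from $\R^n$ to $\R^m$ uniformly on compact sets. We give a short proof, by one application of the classical Borsuk--Ulam theorem to an explicit map. It uses no transversality or smoothing, and does not distinguish between even and odd $n$. The same argument shows that the minimal width of ReLU networks from $\R^n$ to $\R^2$ is $n+2$ for every even $n$.
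\end{abstract}

\maketitle

\section{Introduction}

How narrow can deep neural networks be if they are to approximate every continuous map? The answer depends on the input and output dimensions, and the obstructions to small width are often topological.

Fix a continuous function $\sigma:\R\to\R$, the \emph{activation}, and let it act on vectors coordinate by coordinate. A \emph{network} $F:\R^n\to\R^m$ is a composition
$$
F=T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_1,
$$
with affine maps $T_\ell:\R^{d_{\ell-1}}\to\R^{d_\ell}$, where $d_0=n$ and $d_L=m$. Its \emph{width} is $\max\{d_0,\ldots,d_L\}$. We write $\wmin(n,m)$ for the smallest $N$ such that networks of width at most $N$, with $L$ unrestricted, are dense in $C(\R^n,\R^m)$ for uniform convergence on compact sets. If there is no such $N$, its value is $\infty$.

When $\sigma(s)=\max\{s,0\}$ is the ReLU activation, Hanin--Sellke \cite[Theorem 1]{HS} obtained the bounds
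\begin{equation}\label{HS}
n+1\le \wmin(n,m)\le n+m.
\end{equation}
The upper bound is attained for $(n,m)=(1,2)$, by Park--Yun--Lee--Shin \cite{PYLS}, and for $(n,m)=(2,2)$, by Hwang \cite{Hwang}, whose example is built from the double cover of the circle. Chu--Weinkove \cite{CW} used the double cover $S^{n-1}\to\RP^{n-1}$ to reach higher dimensions. Our purpose is to give a simpler proof of their main theorem, which reads as follows. Here \emph{monotone} means non-decreasing or non-increasing.

\begin{theorem}[Chu--Weinkove]\label{main}
Let $\sigma$ be continuous and monotone, let $n\ge2$ and $m\ge1$, and suppose that $\RP^{n-1}$ immerses smoothly in $\R^n$. Then one can find a map $f_*\in C_c^\infty(\R^n;\R^m)$, a compact annulus $A\subset\R^n$ and a constant $\ve_0>0$ such that
$$
\sup_A|f_*-F|\ge\ve_0
$$
for all networks $F:\R^n\to\R^m$ of width at most $n+\min\{n,m\}-1$. Consequently
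$$
\wmin(n,m)\ge n+\min\{n,m\}.
$$
\end{theorem}

Together with \eqref{HS}, this yields case (i) of the next result, as in \cite{CW}. Case (ii) is a by-product of our proof, and is covered by \cite{CW} only for $n=2,4,8$.

\begin{corollary}\label{cor}
If $\sigma$ is the ReLU activation, then $\wmin(n,m)=n+m$ in each of these cases:
\begin{enumerate}
\item[(i)] $n\in\{2,3,4,7,8\}$ and $1\le m\le n$;
\item[(ii)] $n$ is even and $m=2$.
\end{enumerate}
\end{corollary}

We describe the idea. Put $k=\min\{n,m\}$. The immersion provides a map $f:\R^n\to\R^k$ which is even on $S^{n-1}$ and has surjective derivative there. A narrow network close to $f$ would give an injective map $G=(g,h)$ into $\R^k\times\R^{n-1}$ with $g$ close to $f$. If $g$ were equal to $f$, the Borsuk--Ulam theorem for $h|_{S^{n-1}}$ would be a contradiction. The difficulty is the error $g-f$, which is small only in the uniform norm. To absorb it, we move $x\in S^{n-1}$ so that $f$ changes by about $w\in\R^k$, and move $-x$ so that $f$ changes by about $-w$. Exchanging the two points is then the antipodal map $(x,w)\mapsto(-x,-w)$, and the Borsuk--Ulam theorem applies again, now on a sphere of dimension $n+k-1$.

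The map $f$ is that of Chu--Weinkove, and so is the idea of comparing the values of $G$ near $x$ and near $-x$. They measure the displacement $w$ in the domain of $f$. This leads them to determine the parity of a normal field, and to use different involutions for even and odd $n$. They then find the zeros of a model map, check that these are nondegenerate, and follow them along a homotopy using mod $2$ intersection theory on a quotient manifold with boundary. Measuring $w$ in the target of $f$ removes all of these steps. Moreover, our argument needs $G$ only to be continuous, so the activation does not have to be mollified.

Related ideas appear in several other places. Approximating narrow networks by injective maps goes back to Johnson \cite{Johnson}. Hwang \cite{HwangC1} used the Borsuk--Ulam theorem and submersions of $\RP^{n-1}\times(-1,1)$ to bound the width needed for $C^1$ approximation, where the derivative of the error is also controlled. In geometric topology, Melikhov \cite[after Example 2]{Melikhov} records an earlier result for $n=2,4,8$: the double cover of $\RP^{n-1}\times[0,1]$, followed by an immersion into $\R^n\subset\R^{2n-1}$, cannot be approximated by embeddings. Closest to our argument is a criterion of Akhmetiev--Melikhov \cite[Theorem 2.6]{AM}, building on work of Skopenkov. For stable piecewise linear maps in the metastable range of dimensions, it expresses approximability by embeddings through equivariant maps on the join of the double point set with a sphere. Our sphere of dimension $n+k-1$ is a join of this kind, and Theorem \ref{key} can be viewed as an explicit instance of that obstruction, with Taylor's formula replacing regular neighborhoods and equivariant normal bundles. None of these results is assumed below.

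We state the Borsuk--Ulam theorem in \S\ref{sec-bu}. In \S\ref{sec-map} we construct $f$ and show that no map close to it is injective. The proofs of Theorem \ref{main} and Corollary \ref{cor} occupy \S\ref{sec-main} and \S\ref{sec-cor}. Throughout, $|\cdot|$ is the Euclidean norm, and for $j\le l$ we identify $\R^j$ with the subspace $\R^j\times\{0\}$ of $\R^l$.

\bigskip
\noindent
{\bf AI Disclosure.} \ This note was written by an AI model.

\section{The Borsuk--Ulam theorem}\label{sec-bu}

Beyond calculus and linear algebra, the proof of Theorem \ref{main} uses only the following classical fact (see \cite{Borsuk} or \cite[Theorem 2.1.1]{Matousek}).

\begin{theorem}[Borsuk--Ulam]\label{bu}
Let $\Sigma$ be the unit sphere of a norm $\|\cdot\|$ on $\R^{N+1}$. For every continuous map $H:\Sigma\to\R^N$ there is a point $q\in\Sigma$ with $H(q)=H(-q)$.
\end{theorem}

The usual statement is for the round sphere $S^N$. The one above follows by composing $H$ with the odd map $v\mapsto v/\|v\|$ from $S^N$ to $\Sigma$.

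\section{Construction of the map}\label{sec-map}

Let $n\ge2$ and $1\le k\le n$, and set
$$
A:=\{y\in\R^n \mid 1/2\le|y|\le3/2\}.
$$
We are interested in smooth maps $f:\R^n\to\R^k$ such that
\begin{equation}\label{even}
f(-x)=f(x)\quad\text{and}\quad Df|_x:\R^n\to\R^k\text{ is surjective},\qquad\text{for all }x\in S^{n-1}.
\end{equation}
The immersion serves only to produce such a map, by the formula used in \cite{CW}.

\begin{lemma}\label{map}
If there is a smooth immersion $i:\RP^{n-1}\to\R^n$, then some $f\in C_c^\infty(\R^n;\R^k)$ satisfies \eqref{even}.
\end{lemma}

\begin{proof}
Discarding components of $f$ preserves \eqref{even}, so we may take $k=n$. The map $b(x):=i([x])$ is an immersion of $S^{n-1}$ in $\R^n$ with $b(-x)=b(x)$. Since the sphere is orientable, $b$ has a smooth unit normal field $\nu:S^{n-1}\to\R^n$, its Gauss map. Take $\chi\in C_c^\infty(\R)$ equal to $0$ near $0$ and to $1$ near $1$, and put
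$$
f(rx):=\chi(r)\bigl(b(x)+(r-1)\nu(x)\bigr),\qquad r\ge0,\ x\in S^{n-1}.
$$
This map is smooth, has compact support, and equals $b$ on $S^{n-1}$. The image of $Df|_x$ contains the hyperplane $Db|_x(T_xS^{n-1})$ and its normal $\nu(x)=Df|_x(x)$, so it is all of $\R^n$.
\end{proof}

The next result is the main step.

\begin{theorem}\label{key}
Let $f:\R^n\to\R^k$ be a smooth map satisfying \eqref{even}, and let $N=n+k-1$. Then there is $\ve>0$ such that no continuous map $G:A\to\R^N$ with $\sup_A|G-f|<\ve$ is injective.
\end{theorem}

\begin{proof}
For $x\in S^{n-1}$, the surjective matrix $M=Df|_x$ has the right inverse $R_x:=M^{\top}(MM^{\top})^{-1}$, which is continuous in $x$ and hence bounded. For $w\in\R^k$ define
$$
p(x,w):=x+R_xw.
$$
By Taylor's formula, $f(p(x,w))=f(x)+w+O(|w|^2)$ as $w\to0$, uniformly in $x$. So we can fix $\delta>0$ such that, for all $x\in S^{n-1}$ and $|w|\le\delta$,
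\begin{equation}\label{taylor}
|p(x,w)-x|\le\frac12\qquad\text{and}\qquad|f(p(x,w))-f(x)-w|\le\frac\delta2.
\end{equation}
In particular these points $p(x,w)$ lie in $A$. Let $\ve:=\delta/2$, and let $G:A\to\R^N$ be continuous with $\sup_A|G-f|<\ve$. By \eqref{taylor} we can write, for $x\in S^{n-1}$ and $|w|\le\delta$,
\begin{equation}\label{error}
G(p(x,w))=f(x)+w+E(x,w),\qquad\text{with $E$ continuous and }|E|<\delta.
\end{equation}

Let $\Sigma$ be the unit sphere of the norm $\|(u,w)\|=\max\{|u|,|w|/\delta\}$ on $\R^n\times\R^k=\R^{N+1}$. Write its points as $(rx,w)$, with $0\le r\le1$ and $x\in S^{n-1}$, and define $H:\Sigma\to\R^N$ by
$$
H(rx,w):=w+rE(x,w).
$$
Since $E$ is bounded, $H$ is well defined and continuous even where $r=0$. Theorem \ref{bu} gives a point $(rx,w)\in\Sigma$ with
\begin{equation}\label{coincide}
w+rE(x,w)=-w+rE(-x,-w).
\end{equation}
Then $2|w|\le|E(x,w)|+|E(-x,-w)|<2\delta$. As the point lies on $\Sigma$, this forces $r=1$. Adding $f(x)=f(-x)$ to both sides of \eqref{coincide} and using \eqref{error}, we obtain
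$$
G(p(x,w))=G(p(-x,-w)).
$$
The points $p(x,w)$ and $p(-x,-w)$ are distinct, since they lie within $1/2$ of $x$ and $-x$ respectively.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec-main}

It remains to pass from networks to injective maps. The following is a form of Johnson's observation \cite[Section 5]{Johnson}. We use the perturbation of \cite[Lemma 5.1]{CW}, without the smoothing.

\begin{lemma}\label{lift}
Let $\sigma$ be continuous and monotone. Every network $F:\R^n\to\R^m\subset\R^N$ of width at most $N$ is a limit, uniformly on compact sets, of continuous injective maps $\R^n\to\R^N$.
\end{lemma}

\begin{proof}
Pad the matrix and the translation vector of each $T_\ell$ with zeros, so that $T_\ell$ maps $\R^N$ to $\R^N$. On $\R^n$ the composition is still $F$, because each padded map ignores its added inputs and has its added outputs equal to zero. Writing $I$ for the identity of $\R^N$, define
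$$
G_t:=(T_L+tI)\circ(\sigma+tI)\circ(T_{L-1}+tI)\circ\cdots\circ(\sigma+tI)\circ(T_1+tI)\big|_{\R^n}.
$$
The map $(t,y)\mapsto G_t(y)$ is continuous and $G_0=F$, so $G_t\to F$ uniformly on compact sets as $t\to0$.

Take $t>0$ if $\sigma$ is non-decreasing, and $t<0$ otherwise. Then $s\mapsto\sigma(s)+ts$ is strictly monotone, so $\sigma+tI$ is injective. Since a matrix has finitely many eigenvalues, the maps $T_\ell+tI$ are also injective once $|t|$ is small. For such $t$, the map $G_t$ is a composition of injective maps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $k=\min\{n,m\}$ and $N=n+k-1$. Let $f_*:\R^n\to\R^k\subset\R^m$ be the map of Lemma \ref{map}, and let $\ve_0$ be the constant that Theorem \ref{key} gives for it. Suppose that a network $F$ of width at most $N$ has $\sup_A|f_*-F|<\ve_0$. The definition of width gives $m\le N$, and Lemma \ref{lift} provides a continuous injective map $G:\R^n\to\R^N$ with $\sup_A|G-f_*|<\ve_0$. This contradicts Theorem \ref{key}.
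\end{proof}

\section{Proof of Corollary \ref{cor}}\label{sec-cor}

\begin{proof}[Proof of Corollary \ref{cor}]
In view of \eqref{HS}, only the lower bounds are needed. For $n\in\{2,3,4,7,8\}$, the space $\RP^{n-1}$ immerses smoothly in $\R^n$ (see \cite[Theorems 7.1 and 7.2]{Hirsch} and the summary in \cite[Section 6]{CW}). Hence (i) follows from Theorem \ref{main}.

For (ii), identify $\R^n$ with $\mathbb C^{n/2}$ and $\R^2$ with $\mathbb C$, and take
$$
f(z)=z_1^2+\cdots+z_{n/2}^2.
$$
This map is even. At any $z\ne0$, its derivative $v\mapsto2\sum_jz_jv_j$ is a nonzero complex linear functional and is therefore surjective. So \eqref{even} holds with $k=2$. By Theorem \ref{key} and Lemma \ref{lift}, networks of width at most $n+1$ cannot approximate $f$ uniformly on $A$.
\end{proof}

\end{document}
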